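# Self-Consistent Conformal Prediction Without a Model of the Clinician

Claude

*Autonomous unpublished manuscript*

## Abstract

When prediction sets guide sequential treatment, their thresholds must be calibrated under the treatment process that they induce. Self-Consistent Conformal Prediction (SCCP) does this from historical trajectories, provided that one knows how clinicians will respond to every threshold. We determine the cost of not knowing. Suppose only that changing the displayed threshold changes each treatment probability by a factor of at most $\Gamma$. With $T$ stages, $K$ candidate thresholds per stage and $r$ pilot deployments, importance weighting uses about $K^{T/r}$ patients per pilot. We show that, for long horizons and large grids, the minimax number is $K^{(\delta(\Gamma)+o(1))T/r}$. Here $\delta(\Gamma)=2\{(\Gamma-1)/(\Gamma+1)\}^2$ for $\Gamma\le3$, and $\delta(\Gamma)=(\Gamma-2)/(\Gamma-1)$ for $\Gamma\ge3$. The method attaining this exponent uses only displayed thresholds and nonconformity scores. The lower bound allows adaptive designs, fully recorded trajectories and any amount of randomized historical data. It holds at constant accuracy for one pilot, and at accuracy of order $1/T$ for several.

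## 1 Introduction

A clinician who sees a dangerous outcome in a prediction set may act to prevent it. The threshold defining the set therefore affects whether the set covers. Anonymous (2026) study this feedback over $T$ treatment stages. Their method, SCCP, chooses thresholds $q_0,q_1,\dots$ in order, and evaluates each candidate by giving historical trajectories the weights

$$\prod_{h\le t}\frac{\pi_{h,q_h}(A_h\mid S_h)}{\mu_h(A_h\mid S_h)}.\tag{1}$$

The denominator is the historical treatment policy, which can be estimated from records. The numerator describes how clinicians would respond to prediction sets that they have never seen. SCCP takes it as given, and historical records cannot supply it.

A natural remedy is a pilot deployment in which the displayed thresholds are randomized. The difficulty is that the self-consistent schedule is unknown when the pilot is designed. With $K$ candidates per stage, only a fraction $K^{-T}$ of patients will happen to receive it. Yet prediction sets only influence treatment, so patients who receive other schedules should also be informative.

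We therefore ask: *(i) Can those patients be used without modelling the clinician? (ii) How many patients and pilots does self-consistent calibration then require?*

### 1.1 Our contribution

We assume only that the threshold changes treatment probabilities by a factor of at most $\Gamma$. The minimax size of each of $r$ pilots is then

$$N_r^\star=K^{(\delta(\Gamma)+o(1))\,T/r},\qquad
\delta(\Gamma)=\begin{cases}2\Big(\dfrac{\Gamma-1}{\Gamma+1}\Big)^2,&1<\Gamma\le3,\\[2mm] \dfrac{\Gamma-2}{\Gamma-1},&\Gamma\ge3,\end{cases}\tag{2}$$

as $T\to\infty$ and then $K\to\infty$. Theorem 1 states the accuracy conditions and gives two-sided bounds for every fixed $K$. Since $\delta(\Gamma)<1$, importance weighting on large grids is exponentially suboptimal at every finite feedback strength.

The proof has three parts. First, we construct signed weights that depend only on how many displayed thresholds match a candidate schedule. Second, we prove a lower bound for all pilot designs. Both bounds are governed by the degree needed to approximate a binomial likelihood ratio in $L^1$. Third, we determine this degree to first order, which produces the two branches of Eq. 2.

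## 2 Preliminaries

### 2.1 Recap: Self-consistent coverage

At stage $t\in\{0,\dots,T-1\}$, a patient is in state $S_t$. A threshold $u$ is displayed from a grid $\mathcal G_t$ of size $K\ge2$, and a treatment $A_t\sim\pi_{t,u}(\cdot\mid S_t)$ is chosen from a finite set. The law of the outcome and next state $(Y_{t+1},S_{t+1})$ depends only on $(t,S_t,A_t)$. The score $R_t$ is a fixed function of $(S_t,A_t,Y_{t+1})$. A schedule $\boldsymbol q$ induces a trajectory law $P_{\boldsymbol q}$, with coverage

$$\mathrm{Cov}_t(\boldsymbol q_{0:t})=\mathbb P_{P_{\boldsymbol q}}\{R_t\le q_t\}.$$

We assume that the largest threshold of each grid always covers, as $+\infty$ does. We fix $\alpha\in(0,1/2]$.

### 2.2 Calibration from pilot deployments

Both the dynamics and the response $\pi$ are now unknown.

**Assumption 1** (Bounded feedback)**.** *For a known $\Gamma>1$, we have $\pi_{t,u}(a\mid s)\le\Gamma\,\pi_{t,u'}(a\mid s)$ for all $t,s,a$ and $u,u'\in\mathcal G_t$.*

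A procedure runs $r$ successive pilots, each with $N$ new independent patients. A displayed threshold may depend on earlier pilots, on external randomness and on that patient's recorded past. The procedure may also know $\mu$ and use any prespecified finite number of historical trajectories.

**Calibration objective.** A schedule is *$\varepsilon$-calibrated* if, at every stage,

$$\mathrm{Cov}_t(\boldsymbol q_{0:t})\ge1-\alpha-\varepsilon,\qquad \mathrm{Cov}_t(\boldsymbol q_{0:t-1},u)\le1-\alpha+\varepsilon\quad\text{for all }u\in\mathcal G_t\text{ with }u<q_t.\tag{3}$$

The second condition excludes needlessly large sets. It is the approximate form of SCCP's selection rule when set size depends only on the threshold. Let $N_r^\star$ be the least $N$ for which some procedure returns an $\varepsilon$-calibrated schedule with probability at least $3/4$ in every environment satisfying Assumption 1.

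## 3 How existing methods handle an unknown response

**(i) Specifying the response.** SCCP, conformal policy control (Prinster et al., 2026) and policy-coupled conformal prediction (Zheng & Jin, 2026) use a known map from the calibrated object to decisions. Such knowledge is valuable in our setting too. In a pilot that randomizes $m$ stages uniformly, the treatment likelihood ratio of any schedule is at most $\Gamma^m$. With a known response and recorded states, the grid size thus enters only through a logarithmic union bound.

**(ii) Repeated deployment.** Performative risk control (Li et al., 2025) handles an unknown distribution map through repeated deployment under a Lipschitz condition. Mahrous & Di Pietro (2026) analyze iterated conformal calibration under a contraction condition. The stagewise version of performative risk control in Anonymous (2026) redeploys at every stage. These works do not quantify the cost of having fewer deployments than stages. Lower bounds on deployments in reinforcement learning (Huang et al., 2022) hide information layer by layer, an idea that we also use.

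**(iii) Weighting a randomized experiment.** Treating thresholds as actions gives importance weights with second moment $K^m$ over $m$ stages (Kearns et al., 1999; Precup et al., 2000). Low-degree weights reduce this variance when interactions are assumed to have low order (Cortez-Rodriguez et al., 2023). Taylor expansions in the intervention strength are used under mixing conditions (Farias et al., 2022). We allow interactions of every order and assume no mixing.

**Tools.** We borrow the reduction to randomized response from Kairouz et al. (2015). Approximate inversion of a noise channel comes from population recovery (Dvir et al., 2012; Moitra & Saks, 2013). Its duality with statistical lower bounds is developed by Polyanskiy & Wu (2019). Our degree lower bound uses the Green-function method for weighted and incomplete polynomials (Saff & Totik, 1997). To our knowledge, the exponent in Eq. 2 is new.

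## 4 Method

### 4.1 Recovering coverage from displayed thresholds

Let $X\sim\mathrm{Bernoulli}(1/K)$ indicate whether a uniformly drawn threshold matches a candidate. Let $Z$ equal $X$ with probability $b$ and $1-X$ otherwise. We choose $b$ as follows, and write $p=\mathbb P(Z=1)$ and $\kappa=\mathrm{Corr}(X,Z)$:

$$b=\frac{\Gamma}{\Gamma+1},\qquad p=\frac{\Gamma+K-1}{K(\Gamma+1)}\le\frac12,\qquad \kappa^2=\frac{(\Gamma-1)^2(K-1)}{(\Gamma+K-1)(1+(K-1)\Gamma)}.\tag{4}$$

We will show that every clinician satisfying Assumption 1 behaves as if shown only the hidden bit $Z$. These bits have mean $p$ in a randomized pilot and mean $b$ when the candidate is deployed. Over $m$ stages, their likelihood ratio is

$$L(z)=\prod_{h=1}^m(b/p)^{z_h}\{(1-b)/(1-p)\}^{1-z_h}.$$

Define

$$E_{m,d}=\min_{\deg F\le d}\mathbb E_p|L(Z)-F(Z)|,\tag{5}$$

where $\mathbb E_p$ refers to independent $\mathrm{Bernoulli}(p)$ coordinates. Averaging over permutations gives a symmetric minimizer $F$.

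Write $\widetilde X_h,\widetilde Z_h$ for the standardized bits, and expand $F=\sum_{|\mathcal I|\le d}\widehat F(\mathcal I)\prod_{h\in\mathcal I}\widetilde Z_h$. Our weight is

$$W(X)=\sum_{|\mathcal I|\le d}\kappa^{-|\mathcal I|}\widehat F(\mathcal I)\prod_{h\in\mathcal I}\widetilde X_h.\tag{6}$$

It depends only on the number of matches, and it may be negative.

**Proposition 1** (Approximate identification)**.** *Suppose a pilot displays a fixed prefix of $\boldsymbol q$, followed by independent uniform thresholds $U_h$ on a block of $m$ stages. Set $X_h=\mathbf 1\{U_h=q_h\}$. For every $[0,1]$-valued function $f$ of the states, treatments and outcomes through that block,*

$$\big|\mathbb E_{\rm pilot}[W(X)f]-\mathbb E_{P_{\boldsymbol q}}f\big|\le E_{m,d},\qquad \mathbb E\,W(X)^2\le4\Big(\frac9{p\kappa^2}\Big)^d.$$

Taking $f=\mathbf 1\{R_t\le v\}$ recovers coverage at any cutoff $v$. The weight involves no states, so $S_t$ may contain unrecorded confounders. All proofs are in Appendix A.

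### 4.2 Blockwise calibration

Divide the stages into at most $r$ blocks of length $m=\lceil T/r\rceil$, padding with dummy stages if necessary. For each block:

1. Run a pilot that displays the thresholds already selected and randomizes those in the block.
2. Visit the block's stages in order. For each $u\in\mathcal G_t$, extend $(\widehat{\boldsymbol q}_{0:t-1},u)$ to the end of the block using the largest thresholds. Estimate its coverage by a median of means of $W(X)\mathbf 1\{R_t\le u\}$.
3. Let $\widehat q_t$ be the smallest $u$ whose estimate is at least $1-\alpha$. The largest threshold is assigned the estimate one.

Eq. 5 is a linear program with $O(m)$ variables. Once $W$ is tabulated, running match counts give a calibration cost of $O(NTK)$, the same order as SCCP.

**Proposition 2** (Sufficient pilot size)**.** *If $m=\lceil T/r\rceil$, $0<\varepsilon<1$ and $E_{m,d}\le\varepsilon/2$, then, for a universal constant $C$,*

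$$N_r^\star\le C\varepsilon^{-2}\Big(\frac9{p\kappa^2}\Big)^d\log(8rK^m).$$

### 4.3 A lower bound for every design

One might hope to do better by adapting the design, or by learning $\pi$ from recorded treatments. The next result limits both possibilities. Put $\varepsilon_0=\frac\alpha8\cdot\frac{\Gamma-1}{\Gamma+1}$, and consider accuracies satisfying

$$\varepsilon<\varepsilon_0\ \text{ if }r=1,\qquad \varepsilon<\varepsilon_0/T\ \text{ if }r\ge2.\tag{7}$$

**Proposition 3** (Necessary pilot size)**.** *Let $1\le r<T$ and $m=\lfloor(T-1)/r\rfloor$. If Eq. 7 holds and $E_{m,d}\ge1/2$, then*

$$N_r^\star\ge\frac{\kappa^{-2d}}{13r}.$$

*This holds even with binary treatments, fully recorded trajectories, and a historical policy known to be a fair coin.*

### 4.4 The critical degree

It remains to find the degree at which $E_{m,d}$ falls from one to zero.

**Proposition 4** (Sharp approximation threshold)**.** *For $0<p\le1/2<b<1$, define*

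$$D(p,b)=\begin{cases}2\big(\sqrt{b(1-p)}-\sqrt{p(1-b)}\big)^2,&b\le4p(1-p),\\[1mm] 1-\dfrac{1-b}{1-2p},&b>4p(1-p).\end{cases}$$

*Fix $x\in(0,1)$ and let $m\to\infty$. If $x>D(p,b)$, then $E_{m,\lfloor xm\rfloor}\to0$ exponentially fast. If $x<D(p,b)$, then $E_{m,\lfloor xm\rfloor}\to1$.*

On the first branch, the optimal degree is attained by approximating $\sqrt L$ and squaring. The second branch requires a different argument.

**Theorem 1** (Minimax pilot size)**.** *Fix $\Gamma$, $K$ and $\alpha$, and let $T\to\infty$. Let $r$ and $\varepsilon$ satisfy Eq. 7 and $r\log(T/\varepsilon)=o(T)$. With $b,p,\kappa$ as in Eq. 4,*

$$D(p,b)\log\frac1{\kappa^2}-o(1)\ \le\ \frac rT\log N_r^\star\ \le\ D(p,b)\log\frac9{p\kappa^2}+o(1).$$

*The two limiting bounds are both asymptotic to $\delta(\Gamma)\log K$ as $K\to\infty$. For fixed $K$, they are both asymptotic to $(1-1/K)^2(\Gamma-1)^2\log\frac1{\Gamma-1}$ as $\Gamma\downarrow1$.*

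The finite-sample bounds also show that frequent redeployment is unavoidable for pilots of moderate size.

**Corollary 1** (Number of pilots)**.** *Fix $\Gamma,K,\alpha$, and let $\varepsilon=\varepsilon_0/(2T)$. Pilots of size polynomial in $T$ must number $\Omega(T/\log T)$. Conversely, $O(T/\log T)$ pilots of some polynomial size suffice.*

## 5 Numerical illustration

The values below evaluate our formulas; we report no experiments. The quantity $\delta(\Gamma)$ is the fraction of the horizon that remains in the exponent.

| $\Gamma$ | 1.5 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| $\delta(\Gamma)$ | 2/25 | 2/9 | 1/2 | 3/4 | 8/9 |

The synthetic benchmark of Anonymous (2026) has $K=101$, and its exponentially tilted policy satisfies Assumption 1 with $\Gamma=e^{0.8}$. For these parameters, $D(p,b)\approx0.283$ and $\kappa^{-2}\approx152$. The worst-case size of a single pilot therefore grows asymptotically by a factor between $4.1$ and $10.8$ per stage. The factor is $101$ for importance weighting of thresholds, and at most $2.3$ when the response is known.

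## 6 Discussion & Future Work

Self-consistent calibration is possible with only a bound on the clinician's response. The price of not knowing the response is that the per-stage growth of the sample size changes from a constant to $K^{\delta(\Gamma)+o(1)}$. Refining the threshold grid, which is nearly free for SCCP, becomes the dominant cost.

Two questions remain open. At fixed $(K,\Gamma)$, the bounds in Theorem 1 differ by $D(p,b)\log(9/p)$. For several pilots, we do not know whether the lower bound persists at constant accuracy.

# Appendix

## A Mathematical Proofs

Since $X$ and $Z$ are binary with correlation $\kappa$,

$$\mathbb E[\widetilde X\mid Z]=\kappa\widetilde Z,\qquad \mathbb E[\widetilde Z\mid X]=\kappa\widetilde X.\tag{A1}$$

We also use that products of independent standardized bits form an orthonormal basis.

### A.1 Proof of Proposition 1

For a stage $h$ in the block, let $\pi^1_h=\pi_{h,q_h}$, and let $\pi^0_h$ be the average of $\pi_{h,u}$ over $u\ne q_h$. Conditional on $X$, the treatment at stage $h$ follows $\pi_h^{X_h}$. By Assumption 1,

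$$\omega_h^z=\frac{\Gamma\pi_h^z-\pi_h^{1-z}}{\Gamma-1},\qquad z\in\{0,1\},$$

are probability kernels. Substitution gives $\pi_h^x=b\,\omega_h^x+(1-b)\,\omega_h^{1-x}$.

We may therefore generate $X$ and the trajectory by drawing independent pairs $(X_h,Z_h)$ as in Section 4.1 and treating according to $\omega_h^{Z_h}$. The trajectory is then independent of $X$ given $Z$. Put $g(Z)=\mathbb E[f\mid Z]\in[0,1]$. Eq. A1 gives $\mathbb E[W\mid Z]=F(Z)$, so

$$\mathbb E_{\rm pilot}[Wf]=\mathbb E_p[Fg].$$

Deploying $\boldsymbol q$ amounts to conditioning on $X=\mathbf 1$, which makes the $Z_h$ independent $\mathrm{Bernoulli}(b)$. Hence $\mathbb E_{P_{\boldsymbol q}}f=\mathbb E_p[Lg]$, and the bias bound follows.

For the second moment, orthonormality gives $\mathbb EW^2\le\kappa^{-2d}\|F\|_2^2$. Hypercontractivity (O'Donnell, 2014, Chapter 10) states that a polynomial of degree at most $d$ in independent $\mathrm{Bernoulli}(p)$ bits, with $p\le1/2$, satisfies

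$$\|F\|_4\le(\sqrt3\,p^{-1/4})^d\|F\|_2.$$

Combining this with $\|F\|_2\le\|F\|_1^{1/3}\|F\|_4^{2/3}$ yields $\|F\|_2^2\le(9/p)^d\|F\|_1^2$. Finally, the zero polynomial shows that $E_{m,d}\le1$, so $\|F\|_1\le2$. ∎

### A.2 Proof of Proposition 2

Condition on the earlier pilots. Over all stages of the current block, there are at most $\sum_{j=1}^mK^j\le2K^m$ candidate prefixes. Split the pilot into $\lceil8\log(8rK^m)\rceil$ groups, each of size $\lceil64\varepsilon^{-2}(9/(p\kappa^2))^d\rceil$.

Fix a candidate. By Proposition 1 and Chebyshev's inequality, each group mean is within $\varepsilon/2$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, the median has this accuracy except with probability $1/(8rK^m)$. The bias is at most $\varepsilon/2$.

A union bound over candidates and pilots shows that, with probability at least $3/4$, all coverage estimates have error at most $\varepsilon$. On this event, the selection rule gives both conditions of Eq. 3. ∎

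### A.3 Proof of Proposition 3

Linear programming duality in Eq. 5 gives a function $g:\{0,1\}^m\to[-1,1]$ that is orthogonal under $\mathbb E_p$ to all polynomials of degree at most $d$, with $\mathbb E_p[Lg]=E_{m,d}$. Define $\bar g(x)=\mathbb E[g(Z)\mid X=x]$. Using Eq. A1 for the second inequality,

$$\bar g(\mathbf 1)\ge\tfrac12,\qquad \mathbb E\,\bar g(X)^2\le\kappa^{2d},\tag{A2}$$

where the coordinates of $X$ are independent $\mathrm{Bernoulli}(1/K)$.

**The environments.** Every grid is $\{1,\dots,K\}$. An environment is indexed by a schedule $\boldsymbol\theta$ and a table $\sigma:\{1,\dots,M\}\to\{0,1\}^T$. Each patient has a uniform label $I\in\{1,\dots,M\}$ and an independent uniform type $J\in\{*,m,m+1,\dots,T-1\}$. The state is $S_t=(I,J,A_{0:t-1})$.

Treatments are binary, and we write $Z_t=A_t\oplus\sigma_t(I)$. When $u$ is displayed, the treatment is drawn so that $Z_t=\mathbf 1\{u=\theta_t\}$ with probability $b$. Assumption 1 holds because $b/(1-b)=\Gamma$. Historical treatments are fair coins.

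The score is $R_t=Y_{t+1}\in\{1,K\}$, with $\mathbb P(R_t=1\mid S_t,A_t)=1-\alpha+\frac\alpha2\xi_t$, where

$$\xi_t=\begin{cases}(2Z_t-1)\,\mathbf 1\{J=*\},&t<m,\\ (2Z_t-1)\,g(Z_{t-m:t-1})\,\mathbf 1\{J=t\},&t\ge m.\end{cases}$$

**Calibration identifies $\boldsymbol\theta$.** Suppose the prefix is $\boldsymbol\theta_{0:t-1}$, and let $u<K$. Then $\mathrm{Cov}_t(\boldsymbol\theta_{0:t-1},u)-(1-\alpha)$ is positive if $u=\theta_t$ and negative otherwise. By Eq. A2, its magnitude is at least

$$\frac{\alpha(2b-1)}{4(T-m+1)}=\frac{2\varepsilon_0}{T-m+1}>\varepsilon.$$

Here we used Eq. 7, noting that $T-m+1=2$ when $r=1$. Thus $q_t<\theta_t$ violates the first condition of Eq. 3, and $q_t>\theta_t$ violates the second. By induction, every $\varepsilon$-calibrated schedule equals $\boldsymbol\theta$.

**Removing the table.** Draw $\boldsymbol\theta$ and $\sigma$ independently and uniformly. Choose $M$ so large that all historical and pilot labels are distinct with probability at least $19/20$. Replacing $\sigma(I)$ by a fresh uniform vector for each patient then changes the joint law of $\boldsymbol\theta$ and the observations by at most $1/20$ in total variation. Call the resulting law $\mathbb P$.

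Under $\mathbb P$, each recorded treatment is a fresh fair coin, carrying no information about $\boldsymbol\theta$ or the hidden bits. The historical data are independent of $\boldsymbol\theta$. A successful procedure satisfies

$$\mathbb P(\widehat{\boldsymbol q}=\boldsymbol\theta)\ge\tfrac34-\tfrac1{20}=\tfrac7{10}.$$

**A comparison experiment.** Define $\mathbb Q$ in the same way, except that in pilot $i\in\{1,\dots,r\}$ we set $\xi_t=0$ for all $t\ge im$. By induction, the observations through pilot $i$ depend on $\boldsymbol\theta$ only through $\boldsymbol\theta_{0:im-1}$. Since $rm\le T-1$, the output is independent of $\theta_{T-1}$. Therefore $\mathbb Q(\widehat{\boldsymbol q}=\boldsymbol\theta)\le1/2$, and Pinsker's inequality gives

$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\ge2/25.\tag{A3}$$

**Bounding the information.** Apply the chain rule, revealing first $\boldsymbol\theta$ and the external randomness, and then the observations patient by patient and stage by stage. The conditional laws differ only for the score $R_t$ of a patient in pilot $i$ whose type is $J=t\ge im$.

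For such a patient, let $X_h=\mathbf 1\{U_h=\theta_h\}$, where $U_h$ is the displayed threshold. The patient's earlier scores do not involve the hidden bits. Given everything revealed, the $Z_h$ are therefore independent, and each equals $X_h$ with probability $b$. The conditional probability of $R_t=1$ is $1-\alpha$ under $\mathbb Q$ and $1-\alpha+e$ under $\mathbb P$, where $|e|\le\frac\alpha2|\bar g(X_{t-m:t-1})|$. The conditional divergence is at most

$$\frac{e^2}{(1-\alpha+e)(\alpha-e)}\le\frac{8e^2}{\alpha}\le\bar g(X_{t-m:t-1})^2.$$

Every index $h$ in this window satisfies $h\ge(i-1)m$. Under $\mathbb Q$, the coordinate $\theta_h$ is thus independent of $\boldsymbol\theta_{0:h-1}$, the earlier pilots, and this patient's record through the display of $U_h$, taken together. Given $J=t$, the window therefore consists of independent $\mathrm{Bernoulli}(1/K)$ bits.

Each patient contributes at most one such term, so Eq. A2 gives $\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le rN\kappa^{2d}$. Comparing with Eq. A3 completes the proof. ∎

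### A.4 Proof of Proposition 4

Put $d=\lfloor xm\rfloor$, $n=m-d$, $\nu=1-x$ and $\beta=1-2p\in[0,1)$. Then $\nu m\le n<\nu m+1$.

A symmetric $F$ of degree at most $d$ is a polynomial of degree at most $d$ in $j=\sum_hz_h$. Its error is $\sum_j|c_j-\ell_j|$, where

$$c_j=\binom mjp^j(1-p)^{m-j}F(j),\qquad \ell_j=\binom mjb^j(1-b)^{m-j}.$$

Let $V(w)=\sum_jc_jw^j$. When $F$ is the falling factorial of order $k$, this is a nonzero multiple of $w^k(1-p+pw)^{m-k}$. Counting dimensions, we obtain

$$E_{m,d}=\min\Big\{\sum_j|c_j-\ell_j|:\ \deg V\le m,\ \ (1-p+pw)^n\text{ divides }V\Big\}.\tag{A4}$$

**Upper bound on the first branch.** Let $s=\sqrt{b(1-p)}-\sqrt{p(1-b)}$. A one-coordinate calculation gives

$$\sqrt L=\prod_h\big(\sqrt{1-s^2}+s\widetilde Z_h\big).$$

Its degree-$k$ part has squared norm $\mathbb P\{\mathrm{Bin}(m,s^2)=k\}$. Let $G$ be its truncation to degree $\lfloor d/2\rfloor$. By Cauchy–Schwarz,

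$$E_{m,d}\le\|L-G^2\|_1\le2\|\sqrt L-G\|_2=2\,\mathbb P\{\mathrm{Bin}(m,s^2)>d/2\}^{1/2}.$$

This is exponentially small when $x>2s^2$.

**Upper bound on the second branch.** Here $1-b<\beta^2$. The hypothesis $x>D(p,b)$ gives

$$\nu\beta<1-b,\qquad\text{and hence}\qquad\nu<\beta.\tag{A5}$$

Set $a=p/(1-p)<1$. Reversing coefficients in Eq. A4 turns the constraint into a zero of order $n$ at $-a$. The annihilator of this subspace is spanned by the derivatives of orders $0,\dots,n-1$ at $-a$. By duality,

$$E_{m,d}=\sum_{i=0}^mk_i\ell_{m-i},$$

where $|k_i|\le1$ for $i\le m$, and $k_i$ is $(-a)^i$ times a real polynomial in $i$ of degree less than $n$.

Extend this formula for $k_i$ to all $i\ge0$, and write $\|k\|^2=\sum_ik_i^2<\infty$. Then $k(w)=\sum_ik_iw^i=Q(w)/(1+aw)^n$ for a polynomial $Q$ of degree less than $n$. Let $\phi(w)=(w+a)/(1+aw)$, which has modulus one on the unit circle. The function $k/\phi^n=Q/(w+a)^n$ is analytic on $|w|>a$, including at infinity. Its quadratic mean on any circle $|w|=\varrho\ge1$ is therefore at most $\|k\|$.

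We claim that some $\varrho\in(1,1/a)$, independent of $m$, satisfies

$$\max_{|w|=\varrho}\frac{|\phi(w)|^\nu}{\varrho}<1,\qquad \max_{|w|=\varrho}|\phi(w)|^\nu\Big|b+\frac{1-b}w\Big|<1.\tag{A6}$$

On the unit circle, the outward derivative of $\log|\phi|$ is $(1-a^2)/|w+a|^2$. This is at most $1/\beta$, and it equals $\beta$ at $w=1$. The first inequality thus holds for $\varrho$ close to one, because $\nu<\beta$. The second function is at most one on the unit circle, with equality only at $w=1$. There its outward logarithmic derivative is $\nu\beta-(1-b)<0$. Continuity of the derivative near $w=1$, and compactness elsewhere, prove the claim.

For large $m$, the first inequality in Eq. A6 and Parseval's identity give

$$\sum_{i>m}k_i^2\le\varrho^{-2m}\max_{|w|=\varrho}|\phi|^{2n}\,\|k\|^2\le\tfrac12\|k\|^2.$$

Hence $\|k\|^2\le2(m+1)$. Finally, $E_{m,d}$ is the mean of $k(w)(b+(1-b)/w)^m$ over $|w|=\varrho$, so

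$$E_{m,d}\le\sqrt{2(m+1)}\ \max_{|w|=\varrho}|\phi(w)|^n\Big|b+\frac{1-b}w\Big|^m.$$

This is exponentially small by the second inequality in Eq. A6.

**Lower bound on both branches.** Now let $\nu>\nu_0:=1-D(p,b)$, and let $V$ attain Eq. A4. Since $E_{m,d}\le1$, we have $|V|\le2$ on the unit circle. We will find $b'<b$ and a neighborhood $\mathcal U$ of $1$, both independent of $m$, such that

$$|V(w)|\le2|w|^{b'm}\qquad\text{for }w\in\mathcal U\text{ with }|w|\ge1.\tag{A7}$$

*Step 1: a growth bound.* For $\eta>0$, let $\mathcal A$ be the arc of the unit circle on which $(w-1)/(w+1)\in[-i\eta,i\eta]$. The relation

$$\frac{w-1}{w+1}=\frac\eta2\Big(\frac1\psi-\psi\Big),\qquad|\psi|<1,$$

defines a conformal map $\psi$ from the complement of $\mathcal A$ in the Riemann sphere onto the unit disc. Its restriction to $|w|>1$ continues analytically across the circle near $1$, with $\psi(1)=1$ and $\psi'(1)=-1/(2\eta)$.

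For $\gamma\in\{\beta,1\}$, put $w_\gamma=(\gamma+1)/(\gamma-1)$. Thus $w_\beta=-(1-p)/p$ and $w_1=\infty$. The number $a_\gamma=\psi(w_\gamma)\in[0,1)$ satisfies $2a_\gamma/(1-a_\gamma^2)=\eta\gamma$. The function $f_\gamma=(\psi-a_\gamma)/(1-a_\gamma\psi)$ has a single simple zero, at $w_\gamma$, and boundary modulus one. Moreover $f_\gamma(1)=1$ and, with $\lambda=\eta^{-2}$,

$$f_\gamma'(1)=-\frac1{2\eta}\cdot\frac{1+a_\gamma}{1-a_\gamma}=-\frac{\gamma+\sqrt{\gamma^2+\lambda}}2.$$

By Eq. A4, $Vf_1^m/f_\beta^n$ is analytic off $\mathcal A$, including at infinity. The maximum principle and $n\ge\nu m$ give

$$|V|\le2e^{mH},\qquad H=\nu\log|f_\beta|-\log|f_1|.$$

Near $1$, the function $H$ is smooth up to the circle from outside and vanishes on it. Its outward derivative at $1$ is

$$B(\nu,\lambda)=\tfrac12\Big(1+\sqrt{1+\lambda}-\nu\beta-\nu\sqrt{\beta^2+\lambda}\Big).$$

Integrating along radii proves Eq. A7 for any $b'>B(\nu,\lambda)$.

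*Step 2: choosing the arc.* We first find $\lambda_0\ge0$ with $B(\nu_0,\lambda_0)=b$. On the second branch, take $\lambda_0=0$, since $B(\nu_0,0)=1-\nu_0\beta=b$.

On the first branch, write $p=\sin^2\varphi$ and $b=\sin^2(\varphi+\Delta)$, with $0<\Delta\le\varphi\le\pi/4$ and $\Delta<\pi/4$. Then $\nu_0=\cos2\Delta\ge\cos2\varphi=\beta$ and $\nu_0>0$. Take $\lambda_0=(\nu_0^2-\beta^2)/(1-\nu_0^2)$. Since $\beta^2+\lambda_0=\nu_0^2(1+\lambda_0)$,

$$2B(\nu_0,\lambda_0)-1=\sqrt{(1-\nu_0^2)(1-\beta^2)}-\nu_0\beta=-\cos(2\varphi+2\Delta)=2b-1.$$

In both cases $\beta^2+\lambda_0>0$, so $B(\cdot,\lambda_0)$ is strictly decreasing and $B(\nu,\lambda_0)<b$. By continuity, $B(\nu,\lambda)<b$ for some $\lambda>0$. This establishes Eq. A7 with $b'<b$.

*Step 3: comparison with the binomial law.* Define the entire function

$$\Phi_m(\zeta)=V(e^{\zeta/\sqrt m})\,e^{-b\sqrt m\,\zeta},$$

and fix $y_0>0$. For large $m$, Eq. A7 gives $|\Phi_m(\zeta)|\le2e^{-(b-b')\sqrt m\,\mathrm{Re}\,\zeta}$ on the right half-disc of radius $y_0$. Cauchy's theorem and dominated convergence on its semicircle imply

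$$\int_{-y_0}^{y_0}\Phi_m(iy)\,dy\longrightarrow0.$$

On the unit circle, $V$ differs from $(1-b+bw)^m$ by at most $E_{m,d}$. The central limit theorem therefore gives

$$\big|\Phi_m(iy)-e^{-b(1-b)y^2/2}\big|\le E_{m,d}+o(1)$$

uniformly for $|y|\le y_0$. Averaging over $y$ yields $\liminf_mE_{m,d}\ge e^{-y_0^2/8}$. Letting $y_0\downarrow0$ completes the proof. ∎

### A.5 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* The block lengths in Propositions 2 and 3 both satisfy $m\sim T/r\to\infty$ and $\log(r/\varepsilon)=o(m)$. Also $0<D(p,b)<1$.

For $x\in(D(p,b),1)$, Proposition 4 gives $E_{m,\lfloor xm\rfloor}\le\varepsilon/2$ eventually, so Proposition 2 applies. For $x\in(0,D(p,b))$, it gives $E_{m,\lfloor xm\rfloor}\ge1/2$ eventually, so Proposition 3 applies. Take logarithms and let $x\to D(p,b)$.

As $K\to\infty$, we have $p\to1-b$ and $\kappa^2\sim(\Gamma-1)^2/(\Gamma K)$. The function $D$ is continuous, and $D(1-b,b)=\delta(\Gamma)$. In particular, the branch condition $b\le4b(1-b)$ is equivalent to $\Gamma\le3$.

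As $\Gamma\downarrow1$ with $K$ fixed, we have $p\to1/2$ and the first branch applies. The last claim follows from

$$D(p,b)\sim2(b-p)^2\sim\tfrac12(1-1/K)^2(\Gamma-1)^2,\qquad \log\kappa^{-2}\sim2\log\tfrac1{\Gamma-1}.\qquad∎$$

*Proof of Corollary 1.* For necessity, we may assume $r<T$. Let $m=\lfloor(T-1)/r\rfloor$. Propositions 3 and 4 with $x=D(p,b)/2$ give $N\ge e^{cm}/(13T)$ for a constant $c>0$, once $m$ exceeds a constant. Polynomial $N$ therefore forces $m=O(\log T)$.

For sufficiency, take $r=\lceil T/\log T\rceil$ and apply Proposition 2 with $d=m$, using $E_{m,m}=0$. ∎

## B Limitations

The bound $\Gamma$ must be supplied. As in SCCP, a threshold is assumed to affect the future only through the current treatment. Pilot patients are shown sets that are not yet calibrated, and we impose no safety constraint on the pilots. Finally, the lower bound is a worst case: its clinicians react to one particular threshold at each stage, and in patient-specific ways. Responses that are smooth in the threshold, or that follow a small parametric model, may require far fewer patients.
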